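\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand*\dd{\mathop{}\!\mathrm{d}}
\DeclareMathOperator{\arcosh}{arcosh}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}

\title{Exact minimax limits for heterogeneous extremes\\ based on the $k$ largest censored observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inference from the $k$ largest of $n$ right-censored observations is studied when the tail index depends on an observed random covariate. The central limit theorem of Bladt and {\O}hlenschl{\ae}ger for this setting keeps $k$ below $\log^2n$. We assume uniformly Pareto-like tails, independent censoring, a bias condition on $k$, and a lower bound on the share of the population with the heaviest tail. The largest tail index is then uniformly estimable at rate $\sqrt k$ if and only if $k=O(\log^2n)$, even in smooth models. When no smoothness in the covariate is assumed, this is the first of infinitely many transitions. The minimax error is a constant times $1/\log n$, and the constant drops at each even power of $\log n$. Beyond all such powers, the error is asymptotic to an explicit constant divided by $b^2$, where $b$ is the semi-minor axis of the ellipse with perimeter $4\log n$ and foci $\pm\log(n/k)$. Under a margin condition, the minimax rate for the limiting probability of a covariate region is also found.
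\end{abstract}

\noindent\textbf{MSC:} Primary 62G32; secondary 62N02, 62C20.\\
\textbf{Keywords:} extreme values, censoring, random covariates, minimax bounds, Mathieu functions.

\tableofcontents

\section{Introduction}

Large insurance claims and long survival times are often censored, and their tail index may change with a covariate such as risk class or age. Far enough out, the extremes of such a population come only from the covariate values with the heaviest tail. Bladt and {\O}hlenschl{\ae}ger \cite{BO} estimate functionals of this limit by extreme Kaplan--Meier integrals, which use the $k$ largest of $n$ observations. Their central limit theorem with the limit as centre \cite[Theorem 6]{BO} has an unusual hypothesis: $k$ must grow more slowly than some power of $\log n$ with exponent less than $2$. Without covariates, $k$ can be a power of $n$ \cite{BR}. One may ask whether the exponent $2$ comes from the proof, the estimator or the problem, and what a larger $k$ can achieve.

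We answer these questions for arbitrary procedures based on the same data. Our model is a uniform version of the one in \cite{BO}. The conditional tails are Pareto up to a polynomially small error, which $k$ is small enough not to detect. Censoring is independent, a share of at least $p$ of the population has the heaviest tail, and the dependence on the covariate is only measurable. The normalized minimax error $R_{k,n}$ for the reciprocal of the largest tail index turns out to satisfy
\begin{align*}
R_{k,n}&=O(k^{-1/2}) &&\text{if and only if } k=O(\log^2n),\\
R_{k,n}&\sim \frac{\omega_m}{2\log n} &&\text{if } \log^{2m}n\ll k\ll\log^{2m+2}n,\quad m=1,2,\dots,\\
R_{k,n}&\sim \frac{2\arcosh^2(p^{-1/2})}{b_{k,n}^2} &&\text{if } \log k/\log\log n\to\infty .
\end{align*}
Here $\omega_1>\omega_2>\cdots$ depend only on $p$, and $b_{k,n}$ is the semi-minor axis of the ellipse with perimeter $4\log n$ and foci $\pm\log(n/k)$. The first line, which also holds in smooth models, shows that no estimator can raise the exponent $2$ in a uniform result. The last line shows that the error itself can be reduced from order $1/\log n$ to order $1/\log^2n$. Under a margin condition we also obtain the minimax rate for the limiting probability of a covariate region.

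The reason for the transitions is that the tail exponents of the $k$ largest observations lie within about $1/\log n$ of each other. The $m$th moment of their distribution becomes visible when $\sqrt k$ exceeds $\log^mn$. When the number of visible moments diverges, polynomials are replaced by eigenfunctions of the modified Mathieu equation. These provide both the least favourable distributions and the test functions for the upper bound, so the two constants agree.

Minimax theory for a single tail index was developed in \cite{HW,Drees98,Drees01}. Those papers work in neighbourhoods of the Pareto distribution and do not use the mixture structure that makes an error below $1/\log n$ possible here. Heterogeneous power laws are treated in \cite{EH}, and smoothly changing indices in \cite{dHZ}. Since \cite{BO}, the concentration of the covariates and its logarithmic speed have been studied for tail index regression in \cite{Yang}, and censored extremes with a common index and changing scale in \cite{BH}. On the logarithmic scale our responses are approximately mixtures of exponentials. For these, logarithmic rates for the mixing density are given in \cite{RR}, and bounds on the mass of a prescribed decay rate in \cite{Zhang}. We are not aware of earlier work that determines how the minimax error in this model depends on $k$.

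Several ideas are borrowed. The passage between two-point bounds and optimal estimators is in the spirit of \cite{DL}. Moment matching and its duality with polynomial approximation follow \cite{LNS,WY}, and the bound for smooth models uses the mixture method of \cite{IS}. The gain from $1/\log n$ to $1/\log^2n$ parallels that of the Lanczos method over the power method \cite{KW}. Elliptic integrals arise from a related equilibrium problem in \cite{GR}.

Section \ref{sec:pre} introduces the model, and Section \ref{sec:main} states the results. Section \ref{sec:app} applies them to extreme Kaplan--Meier integrals, and Section \ref{sec:conc} lists what remains open. Appendices \ref{sec:mathieu} and \ref{sec:red} contain the analytic and statistical tools, and Appendix \ref{sec:proofs} the proofs of the theorems.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation and setting}

The covariate $X$ takes values in $\mathcal X=[0,1]^d$. The response $Y$ and the censoring variable $C$ are positive with continuous distribution functions, and $C$ is independent of $(X,Y)$. We have $n$ independent copies of
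\[
X,\qquad Z=\min\{Y,C\},\qquad \delta=1\{Y\le C\}.
\]
The survival functions of $Y$, $C$ and $Z$ are $\bar F$, $\bar G$ and $\bar H=\bar F\bar G$. A \emph{tail estimator} is any measurable function of
\begin{equation}\label{eq:data}
Z_{n-k,n}\quad\text{and}\quad\big(X_{[n-i+1,n]},Z_{n-i+1,n},\delta_{[n-i+1,n]}\big),\quad i=1,\dots,k,
\end{equation}
where $Z_{1,n}\le\dots\le Z_{n,n}$ and brackets mark concomitants. Every function of the extreme Kaplan--Meier integrals of \cite{BO} is a tail estimator. We write $u\lesssim v$ for $u=O(v)$, and $u\asymp v$ if also $v\lesssim u$.

\subsection{Extreme value theory}

It is convenient to use the reciprocals $\alpha(x)=1/\gamma_F(x)$ and $\beta=1/\gamma_G$ of the tail indices of $Y|X=x$ and $C$. Put
\[
\alpha^\circ=\min_x\alpha(x),\qquad B=\{x:\alpha(x)=\alpha^\circ\},\qquad\tau=\alpha^\circ+\beta .
\]
Thus $1/\alpha^\circ$ is the largest conditional tail index, and $1/\tau$ is the tail index of $Z$. Fix constants $0<\alpha_-<\alpha_+$, $\rho>0$, $0<p<1$ and $K>1/p$.

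\begin{condition}[Uniform tails]\label{c:tail}
The functions $\alpha$ and $c$ on $\mathcal X$ are positive, bounded and measurable, with $\alpha^\circ,\beta\in[\alpha_-,\alpha_+]$ and $\E c(X)\in[1/K,K]$. For all $x$ and all $y\ge K^{1/\alpha_-}$,
\[
\Big|\frac{\pr(Y>y\mid X=x)}{c(x)y^{-\alpha(x)}}-1\Big|\le Ky^{-\rho},\qquad \frac1K\le y^\beta\bar G(y)\le K .
\]
\end{condition}

The \emph{mixing law} is $\mu(\cdot)=\E[c(X)1\{\alpha(X)\in\cdot\}]/\E c(X)$.

\begin{condition}[Share of the heaviest tail]\label{c:share}
$\mu\{\alpha^\circ\}\ge p$.
\end{condition}

This is a quantitative form of the assumption $\pr(X\in B)>0$ made in the proof of \cite[Lemma 3]{BO}. Let $\mathcal P$ be the class of laws satisfying Conditions \ref{c:tail} and \ref{c:share}. Uniformly over $\mathcal P$ we have $\bar H(y)\asymp y^{-\tau}$ for large $y$. More than half of the tail is allowed to be censored.

\begin{condition}[Bias condition]\label{c:k}
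$k=k_n\to\infty$ and $k=O(n^{\rho/(\rho+\alpha_+)})$.
\end{condition}

This says that $t^{-\rho}=O(k^{-1/2})$ throughout $\mathcal P$ when $\bar H(t)\asymp k/n$.

\begin{definition}[Minimax error]\label{d:risk}
$R_{k,n}$ is the infimum of the $r>0$ for which some tail estimator $\hat\alpha$ satisfies $\sup_{P\in\mathcal P}P(|\hat\alpha-\alpha^\circ|/\tau>r)\le1/4$.
\end{definition}

The same proofs apply with any level in $(0,1/2)$ in place of $1/4$.

\section{Main results}\label{sec:main}

One construction gives all the upper bounds for $\alpha^\circ$. Let $t=Z_{n-k,n}$ and $N(y)=\#\{i:Z_i\ge y\}$. The Nelson--Aalen estimator started at $t$ is
\[
\hat\Lambda(y)=\sum_{i=1}^k\frac{\delta_{[n-i+1,n]}}{i}\,1\{Z_{n-i+1,n}\le y\}.
\]
Given $\lambda\ge1$, call a law in $\mathcal P$ \emph{compatible} if its $\bar F$ satisfies
\begin{equation}\label{eq:band}
\sup_{t<y\le Z_{n,n}}\frac{\sqrt{N(y)}}{1+\log(k/N(y))}\,\Big|\hat\Lambda(y)+\log\frac{\bar F(y)}{\bar F(t)}\Big|<\lambda .
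\end{equation}
Let $\hat\alpha_\lambda$ be the average of the infimum and supremum of $\alpha^\circ$ over the compatible laws, or $\alpha_-$ if there are none. It is measurable, because \eqref{eq:band} is an open condition for locally uniform convergence of $\log\bar F$, so that a fixed countable subset of $\mathcal P$ gives the same extremes.

\subsection{The range of the rate $\sqrt k$}

\begin{theorem}[The exponent two]\label{t:root}
Under Condition \ref{c:k}, $R_{k,n}=O(k^{-1/2}+1/\log n)$. If in addition $k/\log^2n\to\infty$, then $\sqrt k\,R_{k,n}\to\infty$.

For any fixed integer $r\ge1$, both statements remain true when $\mathcal P$ is restricted to the laws with $X$ uniform, $\pr(Y>y\mid X=x)=\min\{1,c(x)y^{-\alpha(x)}\}$, and all derivatives of $\alpha$ and $c$ of orders $1,\dots,r$ bounded by one.
\end{theorem}

\subsection{Exact errors for larger $k$}

Let $\mathcal N_p$ be the set of probability measures $\nu$ on $\mathbb R$ whose support has a minimum $w(\nu)$ such that
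\[
\nu\{w(\nu)\}\ge p\int e^{x-w(\nu)}\nu(\dd x).
\]
Put $a_p=\arcosh(p^{-1/2})$, and for $m\ge1$ define
\[
\omega_m=\sup\Big\{w(\nu_2)-w(\nu_1):\ \nu_1,\nu_2\in\mathcal N_p,\ \int x^j\dd\nu_1=\int x^j\dd\nu_2\text{ for }1\le j\le m\Big\}.
\]

\begin{theorem}[Transitions at the even powers]\label{t:stair}
Let $m\ge1$ be an integer. If $k/\log^{2m}n\to\infty$ and $k/\log^{2m+2}n\to0$, then
\[
R_{k,n}\sim\frac{\omega_m}{2\log n}.
\]
The sequence $(\omega_m)$ is positive and strictly decreasing. Moreover, $\omega_1e^{1+\omega_1}=(1-p)/p$, and $\omega_m\sim a_p^2/(2m)$ as $m\to\infty$.
\end{theorem}

So no power of $\log n$ is enough to improve on the order $1/\log n$. For faster sequences, define $b_{k,n}>0$ by
\begin{equation}\label{eq:b}
\int_0^{\pi/2}\sqrt{b_{k,n}^2+\log^2(n/k)\sin^2\eta}\,\dd\eta=\log n .
\end{equation}
The left side is a quarter of the perimeter of the ellipse with semi-minor axis $b_{k,n}$ and foci $\pm\log(n/k)$.

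\begin{theorem}[Ellipse formula]\label{t:ell}
Assume Condition \ref{c:k} and $\log k/\log\log n\to\infty$. Then
\[
R_{k,n}\sim\frac{2a_p^2}{b_{k,n}^2}.
\]
If also $\log k=o(\log n)$, this reads
\begin{equation}\label{eq:inter}
R_{k,n}\sim\frac{a_p^2\log(\log n/\log k)}{2\log n\,\log k}.
\end{equation}
\end{theorem}

For $k\asymp n^\theta$ with $0<\theta\le\rho/(\rho+\alpha_+)$, the theorem gives $R_{k,n}\log^2n\to2a_p^2E(\varkappa)^2/(1-\varkappa^2)$. Here $E(\varkappa)$ is the complete elliptic integral of the second kind with modulus $\varkappa$, and $\varkappa/E(\varkappa)=1-\theta$.

\subsection{The limit of the covariate distribution}

Fix a Borel set $A\subset\mathcal X$ such that $A$ and its complement each contain a cube. The limiting probability that an extreme comes from $A$ is
\[
\pi^\circ=\lim_{y\to\infty}\pr(X\in A\mid Z>y)=\frac{\E[c(X)1\{X\in A\cap B\}]}{\E[c(X)1\{X\in B\}]}.
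\]

\begin{condition}[Margin with exponent $\kappa\ge0$]\label{c:margin}
$\mu((\alpha^\circ,\alpha^\circ+u])\le Ku^\kappa$ for all $u>0$.
\end{condition}

Define $R^A_{k,n}$ as in Definition \ref{d:risk}, with the loss $|\hat\pi-\pi^\circ|$ and the laws in $\mathcal P$ that satisfy Condition \ref{c:margin}.

\begin{theorem}[Covariate regions]\label{t:cov}
Under Condition \ref{c:k}, for each fixed $\kappa\ge0$,
\[
R^A_{k,n}\asymp k^{-1/2}+\big(\log n+b_{k,n}^2\big)^{-\kappa}.
\]
In particular, the rate $\sqrt k$ is attainable if and only if $k=O(\log^{2\kappa}n)$. For $\kappa=0$, where Condition \ref{c:margin} is void, no tail estimator is uniformly consistent.
\end{theorem}

\section{Applications}\label{sec:app}

\subsection{Estimating the largest tail index}

The extreme Kaplan--Meier integral of $\varphi(x,y)=\log y$ estimates $1/\alpha^\circ$. In \cite[Theorem 4]{BO} it is centred at $\E[\log(Y/t)\mid Y>t]$ with $t=Z_{n-k,n}$. Let $\nu(\dd\alpha)$ be the probability measure proportional to $t^{-\alpha}\mu(\dd\alpha)$. By Condition \ref{c:tail} the centre is $(1+O(t^{-\rho}))\int\alpha^{-1}\dd\nu$, so its reciprocal is
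\[
\alpha^\circ+\int(\alpha-\alpha^\circ)\dd\nu+O(\log^{-2}t).
\]
Under $\nu$, the variable $(\alpha-\alpha^\circ)\log t$ has a law in $\mathcal N_p$ with $w=0$, and its largest possible mean is $\omega_1$. The worst normalized bias of the centre is therefore asymptotic to $\omega_1/\log(n/k)$. This is twice the minimax error for $\log^2n\ll k\ll\log^4n$, and $2\omega_1/\omega_m$ times that error on the $m$th step. In the range of Theorem \ref{t:ell} the ratio tends to infinity.

\subsection{Locating the extremes}

For $\varphi(x,y)=1\{x\in A\}$, Theorem \ref{t:cov} replaces the exponent $2$ by $2\kappa$. The difference is visible for a single law. Let $X$ be uniform on $[0,1]$, let $C$ be Pareto with $\beta=1/2$, and take
\[
\pr(Y>y\mid X=x)=\frac1{1+y^{\alpha(x)}},\qquad\alpha(x)=1+(x-\tfrac12)_+^4,\qquad A=(\tfrac12,1].
\]
Then $\pi^\circ=0$, while $\pr(X\in A\mid Z>t)\sim2\int_0^{1/2}t^{-x^4}\dd x\asymp(\log t)^{-1/4}$. With $k=\lceil\log n\rceil$ and $t=Z_{n-k,n}$, the bias multiplied by $\sqrt k$ diverges. This is a Burr model of the kind treated in \cite[Appendix E]{BO}, and \cite[Theorem 6]{BO}, read literally, would give the limit zero. For functions of the covariate, that theorem thus needs a further assumption linking $k$ to the margin.

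\section{Conclusion and outlook}\label{sec:conc}

The bound $\log^2n$ on $k$ is intrinsic to uniform $\sqrt k$-estimation of the largest tail index. Larger values of $k$ still help, first through the constant and then through the rate.

Some questions remain. We have not determined the constant at the critical orders $k\asymp\log^{2m}n$. The lower bounds in Theorems \ref{t:stair}--\ref{t:cov} use rapidly oscillating functions $\alpha$, and only Theorem \ref{t:root} is claimed under uniform smoothness. Our upper bounds do not cover $\pr(X\in B)=0$, which is the case in the simulations of \cite{BO}. Finally, $\hat\alpha_\lambda$ requires the constants defining $\mathcal P$, and we have not studied its computation.

\appendix

\section{Mathieu bounds}\label{sec:mathieu}

For $s,b>0$ put
\[
\mathcal E(s,b)=\int_0^{\pi/2}\sqrt{b^2+s^2\sin^2\eta}\,\dd\eta-s=\int_0^{\pi/2}\frac{b^2\dd\eta}{\sqrt{b^2+s^2\sin^2\eta}+s\sin\eta}.
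\]
Then \eqref{eq:b} reads $\mathcal E(\log(n/k),b_{k,n})=\log k$.

\begin{lemma}[The ellipse]\label{l:ell}
Assume Condition \ref{c:k}, so that $\log(n/k)\asymp\log n$.
\begin{enumerate}
\item[(a)] If $s\sim\theta\log(n/k)$ and $b\sim\theta b_{k,n}$ for a fixed $\theta>0$, then $\mathcal E(s,b)\sim\theta\log k$.
\item[(b)] $b_{k,n}=O(\log n)$. If $\log k=o(\log n)$, then $b_{k,n}^2\sim4\log n\log k/\log(\log n/\log k)$.
\item[(c)] The ratio $b_{k,n}^2/\log n$ is bounded if $\log k/\log\log n$ is bounded, and tends to infinity if $\log k/\log\log n$ does.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\mathcal E$ is homogeneous of degree one, and $\mathcal E(s,b)\le\mathcal E(s,\theta b)\le\theta^2\mathcal E(s,b)$ for $\theta\ge1$. This gives (a). By \eqref{eq:b}, $b_{k,n}\le(2/\pi)\log n$. The second integral shows that $\mathcal E(1,x)\sim\frac12x^2\log(1/x)$ as $x\to0$, and inverting this relation gives (b). For (c), pass to subsequences on which either $\log k=o(\log n)$, so that (b) applies, or $\log k\asymp\log n$, so that $b_{k,n}\asymp\log n$.
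\end{proof}

We use the substitution $z=\cosh\xi$. It maps $S=\{\Re\xi\ge0,\ |\Im\xi|\le\pi/2\}$ onto the closed right half-plane, and the horizontal sides of $S$ onto the imaginary axis. An even holomorphic function on $|\Im\xi|<\pi$ is a holomorphic function of $z\in\mathbb C\setminus(-\infty,-1]$.

\begin{lemma}[Mathieu eigenfunctions]\label{l:M}
Let $s\to\infty$, $b_0^2/s\to\infty$ and $b_0=O(s)$. There are $b\sim b_0$ and $\varepsilon_s\to0$ such that the odd entire solution of
\[
\psi''=(s^2\sinh^2\xi-b^2)\psi,\qquad\psi(0)=0,\quad\psi'(0)=b,
\]
has the following properties for large $s$.
\begin{enumerate}
\item[(a)] $z^{1/2}e^{sz}\psi(\xi)$ has a finite nonzero limit as $\xi\to\infty$ in $S$. The zeros of $\psi$ in $S$ are finitely many, real and simple. Listed as $0=\xi_0<\xi_1<\cdots$, they satisfy $\xi_j\ge j\pi/b$.
\item[(b)] $\psi(\xi)^2\le e^{\varepsilon_ss(z-1)}$ for $\xi\ge0$, and $b/|\psi'(\xi_j)|\le e^{\varepsilon_ss(z_j-1)}$, where $z_j=\cosh\xi_j$.
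\item[(c)] $\psi(\xi/b)\to\sin\xi$ locally uniformly in $\mathbb C$, and $\chi(\eta):=-i\psi(i\eta)\ge\sinh(b\eta)$ for $0\le\eta\le\pi/2$.
\item[(d)] On the horizontal sides of $S$,
\[
\frac{e^{s+\mathcal E(s,b)}}{12s\,|\sinh\xi|}\le|\psi(\xi)|\le e^{s+\mathcal E(s,b)}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Choice of $b$.} Let $V=s^2\sinh^2\xi$. The operator $T=-\dd^2/\dd\xi^2+V$ on $(0,\infty)$ with a Dirichlet condition is self-adjoint with discrete spectrum. Take a nonzero $\zeta\in C_c^\infty(0,1)$ and put $g(\xi)=\sin(b_0\xi)\zeta(\sqrt s\,\xi)$. Since $V=O(s)$ on the support of $g$ and $b_0/\sqrt s\to\infty$,
\[
\|(T-b_0^2)g\|_2\lesssim(b_0\sqrt s+s)\|g\|_2=o(b_0^2)\|g\|_2 .
\]
So $T$ has an eigenvalue $b^2\sim b_0^2$. For this $b$ we have $\psi\in L^2(0,\infty)$.

\emph{Part (c).} The function $\psi(\xi/b)$ has the initial values of $\sin\xi$. It solves an equation with coefficient $V(\xi/b)/b^2-1$, which tends to $-1$ locally uniformly because $s/b^2\to0$. Further, $\chi''=q^2\chi$ with $\chi(0)=0$, $\chi'(0)=b$ and $q(\eta)=(b^2+s^2\sin^2\eta)^{1/2}\ge b$. Comparison gives the lower bound.

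\emph{Part (d).} On $[0,\pi/2]$ the functions $\chi,\chi',q'$ are nonnegative. Hence $U=\chi+\chi'/q$ satisfies $U'\le qU$ and $(qU)'\ge q\cdot qU$, with $U(0)=1$. Put $q_*=q(\pi/2)$, $u_1=\chi(\pi/2)$ and $u_2=\chi'(\pi/2)/q_*$. Integration gives
\begin{equation}\label{eq:U}
(b/q_*)\,e^{s+\mathcal E(s,b)}\le u_1+u_2\le e^{s+\mathcal E(s,b)}.
\end{equation}
The ratio $y=\chi/\chi'$ solves $y'=1-q^2y^2$ with $y(0)=0$, so $\tanh(q_*\eta)/q_*\le y\le1/b$. Thus $1/2\le u_1/u_2\le q_*/b$, and
\begin{equation}\label{eq:U2}
\frac{u_1u_2}{u_1+u_2}\ge\frac{\min\{u_1,u_2\}}2\ge\frac{b(u_1+u_2)}{6q_*}\ge\frac{e^{s+\mathcal E(s,b)}}{12s},
\end{equation}
where the last step uses $b^2\ge s\ge1$.

Now let $\phi(r)=\psi(r+i\pi/2)$ for $r\ge0$. Then $\phi''=-W\phi$ with $W=b^2+s^2\cosh^2r\le q_*^2\cosh^2r$, and $\phi(0)=iu_1$, $\phi'(0)=q_*u_2$. As $W$ increases, $|\phi|^2+|\phi'|^2/W$ decreases from $u_1^2+u_2^2$. So $|\phi|\le u_1+u_2$ and $|\phi'|\le q_*(u_1+u_2)\cosh r$. As $W$ is real, $\Im(\bar\phi\phi')$ is constant, so $|\phi||\phi'|\ge q_*u_1u_2$. Since $|\sinh(r+i\pi/2)|=\cosh r$, part (d) on the upper side follows from \eqref{eq:U} and \eqref{eq:U2}. The lower side follows by conjugation.

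\emph{Part (a).} In the variable $z$ the equation is
\[
\psi_{zz}+\frac z{z^2-1}\psi_z-\Big(s^2-\frac{b^2}{z^2-1}\Big)\psi=0 .
\]
It has an irregular singularity of rank one at infinity. By \cite[Chapter 7, Theorem 2.1]{Olver}, one solution is asymptotic to $z^{-1/2}e^{-sz}$ in $|\arg z|\le\pi/2$, and another to $z^{-1/2}e^{sz}$ on the positive axis. Being square integrable, $\psi$ is a multiple of the first. This gives the limit and shows that there are finitely many zeros. With Cauchy's estimate, it also shows that $\psi$ and $\psi'$ vanish at infinity on each line $\xi=r+i\eta$ with $|\eta|<\pi/2$. On such a line,
\[
\frac{\dd}{\dd r}\Im(\bar\psi\psi')=\tfrac12s^2\sinh(2r)\sin(2\eta)|\psi|^2 .
\]
For $\eta\ne0$, integrating from a supposed zero to infinity gives a contradiction. Part (d) excludes zeros with $|\eta|=\pi/2$. Zeros are simple by uniqueness for the equation, and at least $\pi/b$ apart by Sturm comparison.

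\emph{Part (b).} Let $Q=b^2-V$, which decreases on $[0,\infty)$. Where $Q>0$, differentiation shows that $Q\psi^2+\psi'^2$ decreases from $b^2$ and that $\psi^2+\psi'^2/Q$ increases from $1$. Suppose that $\psi\psi'=0$ at some $\xi_*\ge0$. Since $V(\xi)\ge V(\xi_*)+s^2(\xi-\xi_*)^2$ for $\xi\ge\xi_*$, integration by parts gives
\[
0=\int_{\xi_*}^\infty(\psi'^2-Q\psi^2)\ge\int_{\xi_*}^\infty\big(\psi'+s(\xi-\xi_*)\psi\big)^2+(s-Q(\xi_*))\int_{\xi_*}^\infty\psi^2 .
\]
Hence $Q(\xi_*)\ge s$. This applies at every zero and at the maximum of $\psi^2$. Write $x=V/b^2$ and $\ell=b^2/s\ge2$. It follows that $\psi^2$ everywhere on $[0,\infty)$, and $b^2/\psi'^2$ at the zeros, are at most
\[
\frac{b^2}{\max\{Q,s\}}=\frac1{\max\{1-x,1/\ell\}}\le\ell^{\,2\min\{x,1\}}.
\]
The inequality follows from convexity of $-\log(1-x)$ on $[0,1-1/\ell]$. Finally, $x=s(z-1)(z+1)/\ell$, and $z=O(1)$ while $x\le1$. So $\min\{x,1\}\lesssim s(z-1)/\ell$ for all $z\ge1$, and (b) holds with $\varepsilon_s=O(\ell^{-1}\log\ell)$.
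\end{proof}

\section{Two statistical reductions}\label{sec:red}

\subsection{Indistinguishable mixing laws}\label{sec:low}

In all lower bounds we fix $\alpha_*,\beta\in(\alpha_-,\alpha_+)$ and take $\bar G(y)=y^{-\beta}$ for $y\ge1$. Set
\[
\tau_*=\alpha_*+\beta,\qquad t_n=\Big(\frac n{2k}\Big)^{1/\tau_*},\qquad\sigma=\frac12\log\frac n{2k},\qquad z=1+\frac{2(\alpha-\alpha_*)}{\tau_*}.
\]
Then $t_n^{-(\alpha-\alpha_*)}=e^{-\sigma(z-1)}$. The \emph{exceedance data} are the sample with each triple having $Z_i\le t_n$ replaced by a fixed symbol. If $n\bar H(t_n)\ge(2-o(1))k$, they determine \eqref{eq:data} with probability tending to one.

We use the usual testing argument. Suppose that two priors give laws of the exceedance data whose total variation distance has upper limit below $1/2$, and that the targets under the two priors are at least $g$ apart. Then, for large $n$, no tail estimator has error below $g/2$ with probability at least $3/4$ under all the laws involved.

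\begin{lemma}[Two-point bound]\label{l:low}
Assume Condition \ref{c:k}. Let $\mu_1,\mu_2$ be finitely supported measures in the variable $z$, depending on $n$, with total masses $c_1,c_2\in[1/K,K]$. Suppose that their lowest atoms lie at $z_*\le1$ and at $1$ respectively, with $z_*\to1$, and that each carries at least a fraction $p$ of the total mass. Put
\[
D(v)=\int e^{-\sigma(z-1)-zv}\dd(\mu_2-\mu_1),
\]
and suppose that $\int e^{-\sigma(z-1)}\dd\mu_2\to1$ and $k\int_0^\infty(D^2+D'^2)\dd v\to0$.

Then for $i=1,2$ there is a prior on laws in $\mathcal P$ with $X$ uniform, $c\equiv c_i$ and mixing law $\mu_i/c_i$, such that the two laws of the exceedance data are at distance $o(1)$. In particular, $R_{k,n}\ge(1-z_*)/4$ for large $n$.
\end{lemma}

\begin{proof}
First ignore the covariate. Draw $\alpha$ from $\mu_i/c_i$, and then $Y$ with survival function $\min\{1,c_iy^{-\alpha}\}$. In the variable $v=\frac12\tau_*\log(Z/t_n)>0$, an observation has subdensities
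\[
\frac{4k}{n\tau_*}\,e^{-v}\int\alpha^\delta\beta^{1-\delta}e^{-\sigma(z-1)-zv}\dd\mu_i,\qquad\delta=0,1.
\]
For $i=2$, the atom at $1$ makes both at least a constant times $(k/n)e^{-2v}$. As $\alpha$ is affine in $z$, the differences between $i=1$ and $i=2$ are $O((k/n)e^{-v}(|D|+|D'|))$. The probabilities of $Z\le t_n$ differ by $2k|D(0)|/n$, and $D(0)^2\le\int_0^\infty(D^2+D'^2)$. So the $\chi^2$ divergence for one observation is $o(1/n)$, and the distance for $n$ observations is $o(1)$. Also $n\bar H(t_n)\sim2k$ under both laws.

To include the covariate, let $q_i$ be the quantile function of $\alpha$ under $\mu_i/c_i$, and let $U_0,U_1,\dots$ be independent and uniform on $[0,1]$. Define the prior by
\[
\alpha(x)=q_i\big(n^3x_1+U_{\lfloor n^3x_1\rfloor}\bmod1\big).
\]
Every realization has mixing law $\mu_i/c_i$ and belongs to $\mathcal P$ for large $n$. With probability at least $1-1/n$, the $n$ covariates have distinct values of $\lfloor n^3x_1\rfloor$. Given such covariates, the exponents $\alpha(X_j)$ are independent with law $\mu_i/c_i$, and the first paragraph applies. Finally, the targets differ by $\tau_*(1-z_*)/2$, and $\tau\le\tau_*$ under both priors.
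\end{proof}

\subsection{Compatible laws}\label{sec:up}

In all upper bounds, $t=Z_{n-k,n}$, and $\tau$ belongs to the true law. Given two compatible laws, denote their mixing laws by $\mu_1,\mu_2$ and their values of $\alpha^\circ$ by $\alpha_1\le\alpha_2$. Let $\nu_i(\dd\alpha)$ be the probability measure proportional to $t^{-\alpha}\mu_i(\dd\alpha)$, and put
\[
L_i(u)=\int e^{-\alpha u}\dd\nu_i,\qquad\sigma=\frac\tau2\log t,\qquad z=1+\frac{2(\alpha-\alpha_2)}\tau .
\]
Thus $\nu_i$ is proportional to $e^{-\sigma(z-1)}\mu_i$.

\begin{lemma}[Closeness of transforms]\label{l:up}
Assume Condition \ref{c:k}. Uniformly over $\mathcal P$, there is an event of probability at least $1-36/\lambda^2-o(1)$ on which the true law is compatible, $\tau\log t=\log(n/k)+O(1)$, and every pair of compatible laws satisfies
\begin{align}
|L_1(u)-L_2(u)|&\lesssim\lambda k^{-1/2}(1+u)e^{(\tau/2-\alpha_1)u},\qquad u\ge0,\label{eq:L}\\
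\alpha_2-\alpha_1&\lesssim\lambda k^{-1/2}+1/\log n.\label{eq:crude}
\end{align}
\end{lemma}

\begin{proof}
For the true law, the process $\hat\Lambda(y)+\log(\bar F(y)/\bar F(t))$, started at the stopping time $t$ and stopped at $Z_{n,n}$, is the Nelson--Aalen martingale \cite[Section IV.1]{ABGK}. While $N(y)\ge x$, its quadratic variation is at most $\sum_{i\ge x}i^{-2}\le2/x$. By Doob's inequality, its supremum over this range has second moment at most $8/x$. Consequently, for $j\ge1$, the bound \eqref{eq:band} fails on the range $ke^{-j}<N(y)\le ke^{1-j}$ with probability at most $8e/(\lambda j)^2$. These probabilities sum to less than $36/\lambda^2$.

By \cite{Wellner}, $N(y)/(n\bar H(y))\to1$ in probability, uniformly on $\{y:n\bar H(y)\ge\sqrt{\log k}\}$. Also $n\bar H(t)/k\to1$ in probability. Both statements are distribution-free. Since $\bar H(y)\asymp y^{-\tau}$, with probability tending to one we have $\tau\log t=\log(n/k)+O(1)$, $t^{-\rho}\lesssim k^{-1/2}$, and
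\begin{equation}\label{eq:N}
N(te^u)\gtrsim ke^{-\tau u}\qquad\text{whenever }u>0\text{ and }ke^{-\tau u}\ge\log k .
\end{equation}
By Condition \ref{c:tail}, $\log L_i(u)=\log(\bar F_i(te^u)/\bar F_i(t))+O(k^{-1/2})$. On the range in \eqref{eq:N}, compatibility therefore gives
\[
|\log L_1(u)-\log L_2(u)|\lesssim\lambda k^{-1/2}(1+u)e^{\tau u/2}.
\]
Beyond that range the right side exceeds one for large $k$. Since $L_i(u)\le e^{-\alpha_1u}$, \eqref{eq:L} follows in both cases.

By Condition \ref{c:share}, $\int(\alpha-\alpha_i)\dd\nu_i\le p^{-1}\sup_{x\ge0}xt^{-x}\le1/(p\log t)$. So $L_i(1)=e^{-\alpha_i}+O(1/\log n)$, and \eqref{eq:L} with $u=1$ gives \eqref{eq:crude}.
\end{proof}

On this event, $|\hat\alpha_\lambda-\alpha^\circ|$ is at most half the supremum of $\alpha_2-\alpha_1$ over compatible pairs. We bound this difference along an arbitrary sequence of true laws, samples in the event and compatible pairs. The resulting bounds are therefore uniform.

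\begin{lemma}[Holomorphic test functions]\label{l:test}
Assume also $\log k/\log\log n\to\infty$, and let $\lambda=\log n$. Let $h$ be holomorphic on $\Re z\ge0$ and tend to zero at infinity there. On the event of Lemma \ref{l:up}, $\int e^{-\sigma(z-1)}\dd\mu_i\asymp1$ and
\[
\Big|\int h(z)\dd(\nu_1-\nu_2)\Big|\le k^{-1/2+o(1)}\int_{\mathbb R}|h(iy)|\dd y,
\]
where the $o(1)$ does not depend on $h$.
\end{lemma}

\begin{proof}
Here $\log n=k^{o(1)}$, so \eqref{eq:crude} gives $\alpha_2-\alpha_1=O(1/\log n)$. With Condition \ref{c:share} this proves the first claim. It also shows that eventually $z\ge1/2$ on both supports. For $v=\tau u/2$, put
\[
D(v)=\int e^{-zv}\dd(\nu_1-\nu_2)=e^{(\alpha_2-\tau/2)u}\big(L_1(u)-L_2(u)\big).
\]
By \eqref{eq:L}, $|D(v)|\le k^{-1/2+o(1)}$ for $v\le\log k$. For all $v\ge0$ we have $|D(v)|\le e^{-v/2}$. Hence $\int_0^\infty|D|\le k^{-1/2+o(1)}$. For $z>0$, Cauchy's formula gives
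\[
h(z)=\frac1{2\pi}\int_{\mathbb R}\frac{h(iy)}{z-iy}\dd y=\frac1{2\pi}\int_{\mathbb R}\int_0^\infty h(iy)e^{iyv}e^{-zv}\dd v\dd y .
\]
Integrating against $\nu_1-\nu_2$ completes the proof.
\end{proof}

\section{Proof of main results}\label{sec:proofs}

\subsection{Proof of Theorem \ref{t:root} (the exponent two)}

The upper bound is \eqref{eq:crude} with $\lambda=20$.

For the lower bound, use the notation of Section \ref{sec:low}, and fix $M>0$ and an integer $J$. Take a smooth $1$-periodic function $\phi$ with mean zero and minimum $-1$, attained on a subset of $[0,1]$ of measure greater than $p$. Put $\phi_j(x)=\phi(l_jx_1)$, where the positive integers $l_1<\dots<l_J$ increase so fast that $|\int\phi_i\phi_j|\le1/J$ for $i\ne j$. Put $\phi_0=0$ and $g=M/\sqrt k$. Let $P_j$ have $X$ uniform and conditional tails $\min\{1,c_j(x)y^{-\alpha_j(x)}\}$, where
\[
\alpha_j=\alpha_*+g\phi_j,\qquad c_j=t_n^{\,g\phi_j},\qquad j=0,\dots,J .
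\]
The assumption $k/\log^2n\to\infty$ gives $g\log t_n\to0$. Hence $c_j\to1$, and all derivatives of $\alpha_j$ and $c_j$ tend to zero uniformly. So each $P_j$ eventually belongs to the smooth subclass of $\mathcal P$.

Under every $P_j$ we have $\pr(Z>t_n\mid X)=2k/n$. Given $X$ and $Z>t_n$, the variables $\log(Y/t_n)$ and $\log(C/t_n)$ are independent exponentials with rates $\alpha_j(X)$ and $\beta$. Direct integration shows that the likelihood ratios $\ell_j$ of the exceedance data with respect to $P_0$ satisfy
\[
\E_0[\ell_i\ell_j]=\Big(1+\frac{2k}n\int\frac{g^2\phi_i\phi_j}{\alpha_*(\tau_*+g\phi_i+g\phi_j)}\Big)^n\to\exp\Big(\frac{2M^2}{\alpha_*\tau_*}\int\phi_i\phi_j\Big).
\]
The $\chi^2$ divergence of the uniform mixture over $j=1,\dots,J$ from $P_0$ thus has a limit that is $O(1/J)$ for fixed $M$. For large $J$ the testing argument applies. The targets are $\alpha_*$ and $\alpha_*-g$, so $\liminf\sqrt k\,R_{k,n}\ge M/(2\tau_*)$. As $M$ is arbitrary, the theorem follows.\qed

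\subsection{Proof of Theorem \ref{t:stair} (transitions)}\label{sec:stair}

\emph{The moment problem.} By Jensen's inequality, the mean of $\nu\in\mathcal N_p$ lies between $w(\nu)$ and $w(\nu)+\log(1/p)$. So $0\le\omega_m\le\log(1/p)$. A sequence in $\mathcal N_p$ with bounded $w$ has bounded exponential moments. It therefore has a subsequence that converges weakly, together with $w$ and all moments. By the portmanteau theorem the limit belongs to $\mathcal N_p$, and its $w$ is the limit of the $w$'s. By translation invariance, $\omega_m$ is attained. Carath\'eodory's theorem, applied to the functions $x,\dots,x^m,e^x,1\{x=w(\nu)\}$ on the support of $\nu$, shows that it is attained by finitely supported measures.

\emph{Lower bound.} Take such a pair $\nu_1,\nu_2$ with $w(\nu_1)=-\omega_m$ and $w(\nu_2)=0$. In Lemma \ref{l:low}, let $\mu_i$ be the image of $e^x\nu_i(\dd x)$ under $z=1+x/\sigma$. Its lowest atom has share at least $p$. Its total mass is at most $1/p$, and at least $1$ because the common mean is nonnegative. Also $\int e^{-\sigma(z-1)}\dd\mu_2=1$. Expand $e^{-zv}$ and $ze^{-zv}$ to order $m$ at $z=1$. The moments cancel, leaving
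\[
|D(v)|+|D'(v)|\lesssim\sigma^{-m-1}e^{-v/2}.
\]
Since $k=o(\sigma^{2m+2})$, the lemma gives $R_{k,n}\ge\omega_m/(4\sigma)$, and $4\sigma\sim2\log n$. This part does not use the lower restriction on $k$.

\emph{Upper bound.} Let $\lambda\to\infty$ so slowly that $\lambda k^{-1/2}=o(\log^{-m}n)$, and use the notation of Section \ref{sec:up}. The images of $\nu_1,\nu_2$ under $x=(\alpha-\alpha_1)\log t$ belong to $\mathcal N_p$. Their lowest points are $0$ and $(\alpha_2-\alpha_1)\log t$, and the latter is bounded by \eqref{eq:crude}. Let $d_j$ be the difference of their $j$th moments. By \eqref{eq:L} and Taylor's formula,
\[
\sum_{j=1}^m\frac{d_j}{j!}\Big(\frac{-u}{\log t}\Big)^j=o(\log^{-m}t)\qquad\text{uniformly in }u\in[0,1].
\]
All norms on polynomials of degree at most $m$ are equivalent, so $d_1,\dots,d_m\to0$. Compactness now gives $\limsup(\alpha_2-\alpha_1)\log t\le\omega_m$. As $\tau\log t\sim\log n$, the two bounds show that $2R_{k,n}\log n\to\omega_m$.

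\emph{The constants.} Taking $\nu_2$ to be a point mass shows that $\omega_1$ is the largest mean of a $\nu\in\mathcal N_p$ with $w(\nu)=0$. Such a $\nu$ is proportional to $e^{-x}\mu(\dd x)$ for a probability measure $\mu$ on $[0,\infty)$ with $\mu\{0\}\ge p$. For $\omega\ge0$, the maximum of $\int(x-\omega)e^{-x}\dd\mu$ over these $\mu$ is $-p\omega+(1-p)e^{-1-\omega}$. It vanishes at $\omega=\omega_1$, which is the stated equation.

For large $m$ we use Theorem \ref{t:ell}, whose proof is independent of this one. Choose $n_1<n_2<\cdots$ such that, for $n\ge n_m$ and $k=\lceil\log^{2m+1}n\rceil$, we have $|2R_{k,n}\log n-\omega_m|\le m^{-2}$ and $m\le\log\log n$. Use this $k$ for $n_m\le n<n_{m+1}$. Along the resulting sequence, \eqref{eq:inter} gives $2R_{k,n}\log n\sim a_p^2/(2m+1)$. Hence $\omega_m\sim a_p^2/(2m)$. Since $(\omega_m)$ is nonincreasing, every $\omega_m$ is positive.

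Finally, take a finitely supported optimal pair for $m+1$. Multiply both measures by $1-\varepsilon x$, with $\varepsilon>0$ small, and renormalize. The first $m$ moments still agree, and the lowest points are unchanged. The inequality defining $\mathcal N_p$ is now strict for both measures: the factor is decreasing, and for a point mass the inequality was already strict. A small dilation keeps both measures in $\mathcal N_p$ and widens the gap. So $\omega_m>\omega_{m+1}$.\qed

\subsection{Proof of Theorem \ref{t:ell} (ellipse formula)}\label{sec:ellproof}

Fix $0<\varepsilon<1$, and recall that $\log n=k^{o(1)}$. By Lemma \ref{l:ell}, Lemma \ref{l:M} applies whenever $s\asymp\log n$ and $b_0\asymp b_{k,n}$.

\emph{Upper bound.} Take $\lambda=\log n$ and the notation of Section \ref{sec:up}. Apply Lemma \ref{l:M} with $s=(1-\varepsilon)\sigma/2$ and $b_0=(1-\varepsilon)b_{k,n}/4$. Then $\mathcal E(s,b)\sim\frac14(1-\varepsilon)\log k$. Define
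\[
h(z)=\frac{4e^{2s(z-1)}\psi(\xi)^2}{(1+z)^2},\qquad f(z)=e^{-\sigma(z-1)}h(z)=\frac{4e^{-\varepsilon\sigma(z-1)}\psi(\xi)^2}{(1+z)^2}.
\]
The function $h$ is holomorphic on $\Re z\ge0$ because $\psi^2$ is even. It vanishes at infinity by Lemma \ref{l:M}(a), and $\int|h(iy)|\dd y\le k^{(1-\varepsilon)/2+o(1)}$ by part (d). Lemma \ref{l:test} gives $\int h\dd(\nu_1-\nu_2)\to0$. The measure $\nu_2$ lives on $z\ge1$, where $h\ge0$. Hence $\int h\dd\nu_1\ge-o(1)$, and so $\int f\dd\mu_1\ge-o(1)$.

Write the lowest point of $\mu_1$ as $z=\cos\eta$ with $0\le\eta<\pi/2$. By part (b), $f\le1$ on $[1,\infty)$. By part (c), $f\le0$ on $(0,1]$ and $f(\cos\eta)\le-\sinh^2(b\eta)$. Condition \ref{c:share} therefore gives
\[
-o(1)\le\int f\dd\mu_1\le-p\sinh^2(b\eta)+1-p .
\]
This means that $b\eta\le a_p+o(1)$, whence
\begin{equation}\label{eq:diam}
\frac{\alpha_2-\alpha_1}\tau=\frac{1-\cos\eta}2\le\frac{\eta^2}4\le\frac{4a_p^2+o(1)}{(1-\varepsilon)^2b_{k,n}^2}.
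\end{equation}
Halving and letting $\varepsilon\to0$ yields $\limsup b_{k,n}^2R_{k,n}\le2a_p^2$.

\emph{Lower bound.} Take the notation of Section \ref{sec:low}. Apply Lemma \ref{l:M} with $s=(1+\varepsilon)\sigma$ and $b_0=(1+\varepsilon)b_{k,n}/2$. Now $\mathcal E(s,b)\sim\frac12(1+\varepsilon)\log k$. Fix $0<a<2a_p$, put $z_*=\cos(a/b)$, and define
\[
\Theta(z)=\frac{4e^{-\varepsilon\sigma(z-1)}}{b\,(1+z)^2(z-z_*)\,\psi(\xi)\sinh\xi}.
\]
As a function of $z$, the product $\psi(\xi)\sinh\xi$ is holomorphic on $\Re z\ge0$. Its zeros there are the $z_j$. Its derivative is $2b$ at $z_0=1$ and $\psi'(\xi_j)$ at $z_j$ for $j\ge1$. So $\Theta$ has simple poles at $z_*<z_0<z_1<\cdots$ and no others in the half-plane.

Let $\Delta$ be the signed measure that puts the residue of $\Theta$ at each pole. The signs alternate, starting with a negative one at $z_*$. By part (c) and Hurwitz's theorem, $b\xi_j\to j\pi$ and $\psi'(\xi_j)/b\to(-1)^j$ for each fixed $j$. Since $\sigma/b^2\to0$,
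\[
\Delta\{z_*\}\to-\frac1{a\sinh a},\qquad\Delta\{1\}\to\frac1{a^2},\qquad\Delta\{z_j\}\to\frac{2(-1)^j}{a^2+j^2\pi^2}\quad(j\ge1).
\]
Parts (a) and (b) give $|\Delta\{z_j\}|\le1/(b^2(z_j-1))\le2/(j\pi)^2$ for all $j\ge1$, so these limits can be summed. Over the even and the odd $j\in\mathbb Z$, the sums of $(a^2+j^2\pi^2)^{-1}$ are $\coth(a/2)/(2a)$ and $\tanh(a/2)/(2a)$ respectively. It follows that the masses of $\Delta^+$ and $\Delta^-$ both tend to $\Sigma=\coth(a/2)/(2a)$.

Set $\mu_1=\Delta^-/\Sigma$ and $\mu_2=\Delta^+/\Sigma$. Their masses tend to one, and by dominated convergence so does $\int e^{-\sigma(z-1)}\dd\mu_2$. Their lowest atoms satisfy
\[
\mu_1\{z_*\}\to\frac1{\cosh^2(a/2)}>p,\qquad\mu_2\{1\}\to\frac{\sinh a}{a\cosh^2(a/2)}>p .
\]
It remains to bound $D$. Put $\Phi(z)=e^{-\sigma(z-1)}\Theta(z)$. By part (a), for fixed $n$ we have $\Phi(z)=O(|z|^{-7/2})$ at infinity in the half-plane. For $v\ge0$, the residue theorem gives
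\[
\Sigma\,D(v)=-\frac1{2\pi}\int_{\mathbb R}\Phi(iy)e^{-iyv}\dd y .
\]
By part (d), $|\Phi(iy)|\lesssim s\,e^{-\mathcal E(s,b)}(1+|y|)^{-3}$. Plancherel's theorem then yields
\[
\int_0^\infty(D^2+D'^2)\dd v\lesssim s^2e^{-2\mathcal E(s,b)}=k^{-1-\varepsilon+o(1)}.
\]
Lemma \ref{l:low} applies, and
\[
R_{k,n}\ge\frac{1-\cos(a/b)}4\sim\frac{a^2}{2(1+\varepsilon)^2b_{k,n}^2}.
\]
Letting $a\to2a_p$ and $\varepsilon\to0$ matches the upper bound. Formula \eqref{eq:inter} follows from Lemma \ref{l:ell}(b).\qed

\subsection{Proof of Theorem \ref{t:cov} (covariate regions)}

By passing to subsequences, we may assume that $\log k/\log\log n$ is either bounded or tends to infinity. By Lemma \ref{l:ell}(c), $\log n+b_{k,n}^2$ is of order $\log n$ in the first case and of order $b_{k,n}^2=k^{o(1)}$ in the second. The last two claims of the theorem thus follow from the rate.

\emph{Lower bound.} Let $\alpha\equiv\alpha_*$ and $c\equiv1$, with $X$ independent of $(Y,C)$. Then $\pi^\circ=\pr(X\in A)$ must be estimated from $k$ independent covariates, so $R^A_{k,n}\gtrsim k^{-1/2}$.

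For the other term, take the pair $\mu_1,\mu_2$ from Section \ref{sec:stair} with a large fixed $m$ in the first case, and from Section \ref{sec:ellproof} in the second. Their lowest exponents are $\alpha_*-g$ and $\alpha_*$, where $g\asymp(\log n+b_{k,n}^2)^{-1}$. With probability $\epsilon=(1-p)g^\kappa/(2K)$, draw $X$ uniformly from a cube inside $A$, and use the $i$th prior of Lemma \ref{l:low}, rescaled to that cube. Otherwise draw $X$ uniformly from a cube outside $A$. Off the first cube, let the tail be Pareto with $c\equiv1$ and $\alpha\equiv\alpha_*-g$.

Under both priors $\alpha^\circ=\alpha_*-g$. The mixing law puts mass at most $2K\epsilon$ above $\alpha^\circ$, all of it at distance at least $g$. So Conditions \ref{c:tail}, \ref{c:share} and \ref{c:margin} hold, and $n\bar H(t_n)\ge(2-o(1))k$. Conditioning on which observations fall in $A$ shows that the laws of the exceedance data are still at distance $o(1)$. But $\pi^\circ\gtrsim\epsilon$ under the first prior and $\pi^\circ=0$ under the second. Hence $R^A_{k,n}\gtrsim g^\kappa$.

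\emph{Upper bound in the first case.} We may assume $\kappa>0$. Put $\pi(y)=\pr(X\in A\mid Z>y)$, which equals $\pr(X\in A\mid Y>y)$. Let $\mu^A\le\mu$ be the part of the mixing law contributed by $\{X\in A\}$. Then
\begin{equation}\label{eq:pi}
\pi^\circ=\frac{\mu^A\{\alpha^\circ\}}{\mu\{\alpha^\circ\}},\qquad\pi(y)=\frac{\int y^{-\alpha}\dd\mu^A}{\int y^{-\alpha}\dd\mu}+O(y^{-\rho}).
\end{equation}
Conditions \ref{c:share} and \ref{c:margin} give $|\pi(t)-\pi^\circ|\lesssim(\log t)^{-\kappa}+t^{-\rho}$. Given $Z_{n-k,n}=t$, the number of the $k$ concomitants that lie in $A$ is binomial with parameter $\pi(t)$. Their proportion therefore attains the claimed rate.

\emph{Upper bound in the second case.} Let $N_A(y)=\#\{i:Z_i\ge y,\ X_i\in A\}$. Take $\lambda=\log n$, and strengthen compatibility by also requiring Condition \ref{c:margin} and
\[
\sup_{t<y\le Z_{n,n}}\sqrt{N(y)}\,\big|N_A(y)/N(y)-\pi(y)\big|<\log n .
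\]
The true law satisfies this with probability tending to one, uniformly. Indeed, the bound is trivial where $N(y)<\log^2n$. Elsewhere we use the Vapnik--Chervonenkis inequalities for relative deviations \cite[Theorem 5.1]{BBL}: with probability tending to one, $N(y)$ and $N_A(y)$ are within $O(\sqrt{N(y)\log n}+\log n)$ of their means for all $y$. We estimate $\pi^\circ$ by the midpoint of its compatible values. It suffices to show that any two such values $\pi_1^\circ,\pi_2^\circ$ differ by $O(b_{k,n}^{-2\kappa})$.

Let $\nu_i^A$ be the part of $\nu_i$ that comes from $\mu_i^A$, and let $L_i^A$ be its Laplace transform. By \eqref{eq:pi} and \eqref{eq:N},
\[
\big|L_1^A(u)/L_1(u)-L_2^A(u)/L_2(u)\big|\lesssim\lambda k^{-1/2}e^{\tau u/2}.
\]
This holds for all $u\ge0$, since the right side exceeds one beyond the range in \eqref{eq:N}. So \eqref{eq:L} also holds for $L_1^A-L_2^A$, and the proof of Lemma \ref{l:test} applies to $\nu_1^A-\nu_2^A$.

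Fix an integer $M>\kappa$. Apply Lemma \ref{l:M} with $s=\sigma/(4M)$ and $b_0=b_{k,n}/(8M)$, and put
\[
h(z)=\frac4{(1+z)^2}\Big(\frac{e^{s(z-1)}\psi(\xi)}{b\sinh\xi}\Big)^{2M},\qquad f(z)=e^{-\sigma(z-1)}h(z).
\]
By parts (a) and (d), $h$ vanishes at infinity and $\int|h(iy)|\dd y\le k^{1/4+o(1)}$. Hence
\begin{equation}\label{eq:close}
\Big|\int h\dd(\nu_1-\nu_2)\Big|+\Big|\int h\dd(\nu_1^A-\nu_2^A)\Big|\le k^{-1/4+o(1)}=o(b^{-2\kappa}).
\end{equation}
By part (c), $f\ge1$ on $(0,1]$, and $f$ is bounded where $b^2|z-1|$ is bounded. By part (b), $0\le f\le(b^2(z-1))^{-M}$ for $z>1$. Since $b^2(\alpha_2-\alpha_1)=O(1)$ by \eqref{eq:diam}, it follows that
\[
0\le f\lesssim\big(1+b^2(\alpha-\alpha_i)\big)^{-M}\qquad\text{for }\alpha\ge\alpha_i,\quad i=1,2 .
\]
By Condition \ref{c:margin}, the set $\{\alpha>\alpha_i\}$ contributes $O(b^{-2\kappa})$ to both $\int f\dd\mu_i$ and $\int f\dd\mu_i^A$. The atom at $\alpha_i$ contributes at least $p$ to the first integral. Therefore
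\[
\frac{\int h\dd\nu_i^A}{\int h\dd\nu_i}=\frac{\int f\dd\mu_i^A}{\int f\dd\mu_i}=\pi_i^\circ+O(b^{-2\kappa}),
\]
and $\int h\dd\nu_i\gtrsim1$ by the first claim of Lemma \ref{l:test}. Together with \eqref{eq:close}, this gives $|\pi_1^\circ-\pi_2^\circ|\lesssim b_{k,n}^{-2\kappa}$.\qed

\end{document}
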